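# Global Faithfulness Is Almost Free: Faithful Explanations of Non-Monotonic Classifiers over Continuous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature attribution is globally qualitatively faithful if the sign of each score predicts the effect of every change of that feature, however large. This guarantee has been regarded as a privilege of monotonic classifiers. We show that it is available far more widely. Every Lipschitz classifier on the unit cube in which no single feature has a large influence is close to an analytic classifier whose gradient is globally faithful at every input, for every feature and every label. The required bound on the influences does not depend on the number of features. The result covers classifiers that are non-monotonic along every axis-parallel line and far from every monotonic classifier. Moreover, the signs of the faithful explanation can be prescribed at all but a small fraction of the inputs. When influential features are allowed, we show that a Lipschitz classifier is close to one that is monotonic on every axis-parallel line exactly when each feature, taken separately, is nearly so. The violations of different features do not accumulate. For additive models and networks with a narrow first layer, we give explicit bounds under arbitrary data distributions.

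## 1 Introduction

A person who is told that a feature has a positive score will reasonably expect that increasing it helps. Potyka, Yin and Toni [1] formalized this expectation as *qualitative faithfulness*. They showed that Gradient-scoring satisfies it for every differentiable classifier, but only in a neighbourhood of the input that can be arbitrarily small. The useful guarantee is the *global* one, which covers changes of any size. They proved it for monotonic classifiers and concluded from a one-feature example that it is out of reach for non-monotonic ones.

If this were the whole story, global faithfulness would be expensive, because many natural classifiers are far from monotonic. However, scores depend on the input. A feature may help one person and harm another, and both can be told the truth. This leaves two questions.

**Price:** How much of a classifier's behaviour must be given up to make it globally explainable?

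**Value:** How much does a globally faithful explanation reveal about the behaviour of the classifier?

We answer these questions for robust (Lipschitz) classifiers over independent features.

If no feature is influential, the price can be made arbitrarily small (Theorem 1). The approximating classifier is analytic, and Gradient-scoring satisfies the strongest qualitative notion of [1] for it, exactly and everywhere. The theorem applies, in particular, to a many-feature version of the anomaly detector that serves as the counterexample in [1].

The same theorem limits the value of the guarantee. For any sign vector, the approximation can be chosen so that its faithful explanation displays these signs at most inputs. Thus a classifier in which every feature is harmful has a near copy for which most users are truthfully told that every feature helps.

An influential feature with a non-monotonic effect is an obvious obstruction to global faithfulness. If discontinuous approximations and weak inequalities are admitted, it is the only one (Theorem 2). Both theorems are uniform in the number of features. They give no useful rate, so we also prove explicit bounds for two model classes (Propositions 5 and 6).

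## 2 Related Work

The only general guarantee of global qualitative faithfulness that we know is Proposition 2 of [1], for monotonic classifiers. Monotonic networks [2] provide this guarantee by design, but approximate only monotonic functions. Ferreira Pinto [3] bounds the distance to monotonicity by the Euclidean norm of the wrong-signed part of the gradient. In that setting, small violations in many features add up. Theorem 2 shows that only the largest violation matters once the direction of an effect may depend on the other features.

Bilodeau et al. [4] show that complete and linear attribution methods can fail to predict counterfactual behaviour. Bhattacharjee and von Luxburg [5] give a high-dimensional classifier whose accurate linear explanations must be extremely local. These results concern a fixed classifier, whereas we allow a small change of it.

It is also known that explanations can be manipulated by changing a model while largely preserving its predictions on the data [6, 7, 8]. Those constructions do not guarantee that the manipulated explanation is correct for finite changes of a feature. Ours is correct for all of them.

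Our proofs borrow several ideas.

- Quotients of multi-affine functions are monotonic in each variable. This is familiar from the sensitivity analysis of Bayesian networks [9].
- Differences of log-sum-exp functions with unrestricted weights are universal approximators [10]. We need weights that take only two values, which rules out universality in any fixed dimension.
- Proposition 4 combines the Gumbel-max identity [11] with a form of Pickands' representation of bivariate extreme value laws [12]. Proposition 6 uses the exponential mechanism [13].
- The low-influence setting and the moment inequality come from [14]. Describing a polynomial through a sample of its lower-degree differences is an idea of Bogdanov and Viola [15], who used it over finite fields.

## 3 Preliminaries

We use the domain $\mathcal D=[0,1]^k$ and a finite set $L$ of at least two labels. A *classifier* is a measurable map $C=(C_l)_{l\in L}$ from $\mathcal D$ to the probability vectors over $L$. The input $(x_{-i},t)$ is obtained from $x$ by setting feature $i$ to $t$. A *line* is a set $\{(x_{-i},t):t\in[0,1]\}$.

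A classifier is *monotonic* if, for every $l$ and $i$, the function $C_l$ is non-decreasing on all lines in direction $i$ or non-increasing on all of them. An *attribution method* assigns scores $s_l(x)\in\mathbb R^k$. *Gradient-scoring* is the method $s_l=\nabla C_l$. We write $\phi(z)=1/(1+e^{-z})$.

**Definition 1 (Global Faithfulness [1]).** An attribution method is *globally qualitatively faithful* to $C$ if
$$\operatorname{sign}\big(C_l(x_{-i},t)-C_l(x)\big)=\operatorname{sign}\big(s_l(x)_i\,(t-x_i)\big)$$
for all $x,l,i,t$ with $s_l(x)_i\ne0$. It is *globally strongly faithful* if the equation also holds when $s_l(x)_i=0$.

Unless stated otherwise, $X$ is uniform on $\mathcal D$. This represents independent continuous features measured by their quantiles. The distance between classifiers is
$$d(C,C')=\mathbb E\,\|C(X)-C'(X)\|_1 .$$
We call $C$ *$\Lambda$-robust* if every $C_l$ is $\Lambda$-Lipschitz for the Euclidean norm $|\cdot|$. The *influence* of feature $i$ on a function $f$ is $\operatorname{Inf}_i(f)=\mathbb E\operatorname{Var}(f(X)\mid X_{-i})$. For vector-valued functions, we sum over the components.

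The functions $1$ and $\sqrt2\cos(\pi qt)$, $q\ge1$, generate an orthonormal product basis of $L^2(\mathcal D)$. Let $\hat f(q)$, $q\in\mathbb N_0^k$, be the coefficients of $f$. If $f$ is $\Lambda$-Lipschitz, then
$$\operatorname{Inf}_i(f)=\sum_{q:\,q_i\neq0}\hat f(q)^2,\qquad \pi^2\sum_q|q|^2\hat f(q)^2\le\Lambda^2. \tag{1}$$
The inequality follows from integration by parts and Bessel's inequality.

## 4 Globally Explainable Classifiers

### 4.1 Monotonicity on Lines

**Definition 2 (Line-Monotonicity).** A classifier is *line-monotonic* if every $C_l$ is non-decreasing or non-increasing on each line. The direction may vary from line to line.

**Proposition 1.** *Gradient-scoring is globally qualitatively faithful to a differentiable classifier if and only if the classifier is line-monotonic.*

*Proof.* Let $g$ be the restriction of $C_l$ to a line. If $g'(s)>0>g'(t)$, then faithfulness at $s$ and at $t$ demand opposite signs for $(g(t)-g(s))(t-s)$. Hence faithfulness implies that $g$ is monotonic.

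Conversely, let $g$ be monotonic with $g'(s)>0$. Then $g$ is non-decreasing, and $g(t)-g(s)$ has the sign of $t-s$ for $t$ near $s$. Monotonicity extends this to all $t$. The case $g'(s)<0$ is symmetric. ∎

### 4.2 Binary Mixtures

**Definition 3 (Binary Mixture).** For $R>0$, a *binary sum* is a nonzero function
$$Q(x)=\sum_{v\in\{0,1\}^k}q_v\,e^{R\langle v,x\rangle},\qquad q_v\ge0 .$$
A *binary mixture* is a classifier $C_l=Q_l/\sum_{l'}Q_{l'}$, where the $Q_l$ are binary sums with the same $R$.

Intuitively, a binary mixture is a multinomial logistic regression with weights in $\{0,R\}$ whose classes have been merged into labels.

**Proposition 2.** *Let $Q,Q'$ be binary sums with the same $R$. On each line, the derivative of $Q/Q'$ is everywhere positive, everywhere negative or everywhere zero. In particular, Gradient-scoring is globally strongly faithful to every binary mixture.*

*Proof.* On a line, the quotient has the form $(a+be^{Rt})/(a'+b'e^{Rt})$. Its derivative is $Re^{Rt}(a'b-ab')/(a'+b'e^{Rt})^2$. ∎

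The following classifier looks like a poor candidate for approximation by such models.

**Example 1.** Consider the binary anomaly detector
$$C_1(x)=\phi\Big(\sqrt{2/k}\,\sum_{i=1}^k\cos(2\pi x_i)\Big),$$
whose output grows as features move away from $1/2$. It is $3$-robust and its influences are $O(1/k)$. Its standard deviation $\tau_k$ tends to a positive constant by the central limit theorem. On *every* line, it first decreases and then increases.

It is also far from every monotonic $g$. Let $\Delta=\|C_1-g\|_{L^2}$ and $\tilde g(x)=g(\mathbf 1-x)$. Since $C_1$ is invariant under this reflection, $\|g-\tilde g\|_{L^2}\le2\Delta$. Harris' inequality [16] states that oppositely monotonic functions of independent variables have non-positive covariance. Hence $2\operatorname{Var}g\le\|g-\tilde g\|_{L^2}^2$, which gives $\tau_k\le(1+\sqrt2)\Delta$.

Nevertheless, we will see that its distance from the binary mixtures tends to $0$.

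## 5 Selection with One Switch per Line

### 5.1 Selectors

Our basic tool is a rule that chooses among many alternatives, but changes its choice at most once on each line.

**Definition 4 (Selector).** A *selector* is a finite list of entries $(\theta_j,c_j)\in\mathcal D\times\mathbb R$. At input $x$, entry $j$ *bids*
$$h_j(x)=c_j+\sum_{i=1}^k\max(\theta_{ji},x_i).$$
We let $h(x)=\max_jh_j(x)$. The *winner* $j(x)$ is the first entry that attains this maximum. The *margin* is the difference between the two highest bids, or $\infty$ if there is only one entry.

**Proposition 3.** *The winner changes at most once along each line.*

*Proof.* On a line, $h_j=\max(a_j,b_j+t)$ for constants $a_j,b_j$. Let $j_0$ be the first maximizer of $a_j$ and $j_1$ the first maximizer of $b_j$. The winner is $j_0$ for $t<a_{j_0}-b_{j_1}$, it is $j_1$ for $t>a_{j_0}-b_{j_1}$, and it is $\min(j_0,j_1)$ at equality. ∎

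To pass from selectors to smooth classifiers, we use
$$w_j(x)=e^{Rc_j}\prod_{i=1}^k\big(e^{R\theta_{ji}}+e^{Rx_i}\big),\qquad e^{Rh_j}\le w_j\le2^ke^{Rh_j}. \tag{2}$$
Multiplying out shows that $w_j$ is a binary sum.

Call $a(x)=\sum_i\psi_i(x_i)$ *$\alpha$-flat* if every $\psi_i$ is twice continuously differentiable with $|\psi_i'|,|\psi_i''|\le\alpha$. Let $\mathcal P_\alpha$ be the set of non-empty finite sums of functions $e^a$ with $\alpha$-flat $a$. This set is closed under sums and positive multiples, and
$$\mathcal P_\alpha\cdot\mathcal P_{\alpha'}\subseteq\mathcal P_{\alpha+\alpha'}. \tag{3}$$
The $\psi_i$ need not be monotonic. Even so, a random selector can imitate any softmax of flat functions.

**Proposition 4.** *Let $0<\alpha\le1/4$, $\delta>0$ and $U_1,\dots,U_N\in\mathcal P_\alpha$, and put $U=\sum_gU_g$. There is a random selector, with a fixed number of entries divided into groups $1,\dots,N$, such that for every $x$:*

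1. *the winner lies in group $g$ with probability at most $e^{2\delta}U_g(x)/U(x)$;*
2. *the margin is almost surely positive, and is at least $2$ with probability at least $1-8\alpha$;*
3. *$4\alpha h(x)-\alpha\sum_i(x_i+x_i^2)-\log U(x)$ is within $\delta$ of a standard Gumbel variable.*

*Proof.* Let $\lambda=4\alpha\le1$. We first show that if $|\psi'|,|\psi''|\le\alpha$, there is a finite positive measure $\nu$ on $[0,1]$ with
$$F(t):=e^{\alpha(t+t^2)+\psi(t)}=\int e^{\lambda\max(\theta,t)}\,d\nu(\theta). \tag{4}$$
The function $a=\log F$ satisfies $0\le a'\le\lambda$ and $a''\ge\lambda/4\ge a'(\lambda-a')$. Therefore $M(t)=e^{-\lambda t}F'(t)/\lambda$ is non-negative, and
$$M'=\lambda^{-1}e^{-\lambda t}F\cdot\big(a''-a'(\lambda-a')\big)\ge0 .$$
Give $\nu$ the density $M'$, an atom $M(0)$ at $0$, and an atom $e^{-\lambda}F(1)-M(1)$ at $1$. The last mass is non-negative because $a'(1)\le\lambda$. The two sides of (4) agree at $t=1$, and both have derivative $\lambda e^{\lambda t}M(t)$ on $(0,1)$. This proves (4).

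Taking products over features and sums over terms gives measures $\nu_g$ on $\mathcal D$ with
$$e^{\alpha\sum_i(x_i+x_i^2)}\,U_g(x)=\int e^{\lambda\sum_i\max(\theta_i,x_i)}\,d\nu_g(\theta).$$
Round $\theta$ to a finite grid with $\ell_1$-error at most $\delta$. This changes the right side by a factor in $[e^{-\delta},e^{\delta}]$. For each atom $\theta_j$ of the rounded $\nu_g$, with mass $m_j$, put an entry in group $g$ with $c_j=(\log m_j+\gamma_j)/\lambda$. The $\gamma_j$ are independent standard Gumbel variables. Then
$$\lambda h_j(x)=\log\omega_j+\gamma_j,\qquad\omega_j=m_je^{\lambda\sum_i\max(\theta_{ji},x_i)}.$$

Let $\Omega=\sum_j\omega_j$. The Gumbel-max identity says that $j$ wins with probability $\omega_j/\Omega$, and that $\lambda h(x)-\log\Omega$ is standard Gumbel. This gives items 1 and 3.

Ties have probability zero. By the same identity, $j$ wins with margin at least $2$ with probability
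$$\frac{e^{-2\lambda}\omega_j}{e^{-2\lambda}\omega_j+\Omega-\omega_j}\ge e^{-2\lambda}\frac{\omega_j}{\Omega}.$$
Summing over $j$ gives item 2. ∎

### 5.2 Explicit Bounds

The next two results hold for an arbitrary distribution $\mu$ on $\mathcal D$. We start with additive models.

**Proposition 5.** *Let $a$ be $\eta$-flat, where $\eta>0$, and let $1\le b\le k$ be an integer. There is an analytic function $a'$, described by $O(2^b\lceil k/b\rceil)$ real parameters, with*
$$\|a-a'\|_{L^2(\mu)}\le8\eta\sqrt{\lceil k/b\rceil},\qquad|\partial_ia'|\le4\eta\ \text{ for all }i,$$
*such that Gradient-scoring is globally strongly faithful to the binary classifier $\phi(a')$.*

*Proof.* Split the features into $\lceil k/b\rceil$ blocks of size at most $b$, and write $a=\sum_Ba_B$ accordingly. On each block, apply Proposition 4 with $\alpha=1/4$ twice, to $U=e^{a_B/(4\eta)}$ and to $U=1$. Take all selectors independent. Let $Q_B,Q_B'$ be the sums of the functions (2) for the two selectors, and set
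$$a'=\frac{4\eta}R\sum_B\log\frac{Q_B}{Q'_B}.$$
Only one summand varies on a line, so Proposition 2 gives faithfulness. The derivative bound follows from $0\le\partial_i\log Q\le R$ for binary sums.

Fix $x$. By (2) and item 3, $a'(x)-a(x)$ equals $4\eta\sum_B(\gamma_B-\gamma'_B)$ for independent standard Gumbel variables, up to an error that is uniformly small for small $\delta$ and large $R$. This sum has second moment $\frac{16}3\pi^2\eta^2\lceil k/b\rceil<64\eta^2\lceil k/b\rceil$. Integrate over $\mu$ and choose a realization whose error is at most the average. ∎

For Example 1 we have $\eta=O(k^{-1/2})$. Blocks of fixed size $b$ thus give error $O(b^{-1/2})$, with a model of size linear in $k$ and a bounded Lipschitz constant.

For $b=k$, the error is $O(\eta)$. This order is optimal. Under the uniform distribution, the single term $\eta(x_1-\frac12)^2/2$ already forces an error of order $\eta$ on every line in direction $1$.

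**Proposition 6.** *Let $C=F\circ S$, where $S:\mathcal D\to\mathbb R^m$ has twice continuously differentiable additive components with $|\partial_iS|,|\partial_i^2S|\le\eta$. Suppose that $F$ maps $\mathbb R^m$ to probability vectors with $\|F(z)-F(z')\|_1\le|z-z'|$, and that $|S|\le\rho$ holds $\mu$-almost surely, where $\eta,\rho>0$. Then some binary mixture $C'$ satisfies*
$$\mathbb E_\mu\|C-C'\|_1\le3\sqrt{m\rho\eta}.$$

*Proof.* Put $s^2=4\rho\eta$. For each point $z$ of a fine grid in the ball of radius $\rho$, let
$$U_z=\exp\big((\langle z,S\rangle-|z|^2/2)/s^2\big)\in\mathcal P_{1/4}.$$
Fix $x$ with $|S(x)|\le\rho$. As the mesh shrinks, the normalized weights $U_z(x)$ approach the Gaussian $N(S(x),s^2I)$ conditioned on the ball, uniformly in such $x$. The conditioning only truncates rays from $S(x)$. The mean of $|z-S(x)|$ under this law is therefore at most $s\sqrt m=2\sqrt{m\rho\eta}$.

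Apply Proposition 4 and attach $p_j=F(z)$ to the entries of group $z$. For a fine grid and small $\delta$, some realization has positive margin $\mu$-almost everywhere and satisfies $\mathbb E_\mu\|C(x)-p_{j(x)}\|_1<3\sqrt{m\rho\eta}$. Perturb the $p_j$ slightly to make them positive. By (2), the binary mixtures $\sum_jp_jw_j/\sum_jw_j$ converge $\mu$-almost everywhere to $p_{j(x)}$ as $R\to\infty$. ∎

This covers a multilayer perceptron whose first layer has $m$ neurons and small weights, with arbitrary Lipschitz later layers.

## 6 Classifiers without Influential Features

A robust classifier need not be close to a function of a few additive statistics. It may, for instance, depend on a polynomial of high rank in nonlinear functions of the features. We show that it can nevertheless be expressed by quotients from $\mathcal P_\alpha$, however small $\alpha$ is.

### 6.1 Representable Functions

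It is convenient to work with sequences. Fix dimensions $k_n$, and let $X$ be uniform on $[0,1]^{k_n}$.

**Definition 5 (Representability).** A sequence of functions $f_n:[0,1]^{k_n}\to\mathbb R$ is *representable* if the variables $f_n(X)$ are tight and, for every $\alpha>0$, there are $U_n,V_n\in\mathcal P_\alpha$ with $f_n-\log(U_n/V_n)\to0$ in probability.

**Proposition 7.**

1. *Suppose that for every $\epsilon>0$ there is a representable $(g_n)$ with $\limsup_n\Pr(|f_n-g_n|>\epsilon)\le\epsilon$. Then $(f_n)$ is representable.*
2. *If $(f^1_n),\dots,(f^m_n)$ are representable and $H:\mathbb R^m\to\mathbb R$ is continuous, then $(H(f_n^1,\dots,f_n^m))$ is representable.*

*Proof.* In item 1, tightness is inherited from the approximating sequences. The rest is the triangle inequality for the metric $\inf\{\epsilon:\Pr(|f-g|>\epsilon)\le\epsilon\}$.

For item 2, fix $\epsilon$ and a compact box that contains $(f_n^1,\dots,f^m_n)$ with probability at least $1-\epsilon$ for all $n$. In the coordinates $y_a=\phi(f^a)$, the restriction of $e^H$ to this box extends to a positive continuous function on $[0,1]^m$. Choose a Bernstein polynomial
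$$\Pi(y)=\sum_{q\in\{0,\dots,N\}^m}c_q\prod_ay_a^{q_a}(1-y_a)^{N-q_a},\qquad c_q>0,$$
such that $\log\Pi$ is within $\epsilon$ of $H$ on the box.

Represent each $f^a$ by $U^a,V^a\in\mathcal P_{\alpha/(mN)}$ and substitute $y_a=U^a/(U^a+V^a)$. By (3), $\Pi(y)$ becomes a quotient of two members of $\mathcal P_\alpha$. Since $\log\Pi$ is uniformly continuous on $[0,1]^m$, the sequence $\log\Pi(\phi(f^1_n),\dots,\phi(f^m_n))$ is representable. Now apply item 1. ∎

### 6.2 Polynomials with Small Influences

Fix $r\ge1$ and let $e(t)=\sqrt2(\cos\pi t,\dots,\cos r\pi t)$. We write $e(x)=(e(x_i))_i$ and $Z=e(X)$. The vectors $Z_i$ are independent and centred, with identity covariance.

A *form* is a polynomial $P(z_1,\dots,z_k)$ that is affine in each $z_i\in\mathbb R^r$. Let $\|P\|^2$ be the sum of its squared coefficients, and let $I_i(P)$ be the part of this sum from monomials involving $z_i$. If $P$ has degree at most $d$, then
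$$\|P\|^2=\mathbb EP(Z)^2,\qquad I_i(P)=\mathbb E|\nabla_iP(Z)|^2,\qquad\sum_iI_i(P)\le d\|P\|^2,$$
where $\nabla_i$ is the gradient in $z_i$. For vectors of forms, we sum over components. A sequence of forms is *diffuse* if $\|P_n\|$ is bounded and $\max_iI_i(P_n)\to0$.

We use the following hypercontractive inequality [14, Section 3]. Let $Y_i$ be independent centred random vectors with $\mathbb E\langle a,Y_i\rangle^4\le\kappa(\mathbb E\langle a,Y_i\rangle^2)^2$ for all $a$. Then every form of degree at most $d$ satisfies
$$\mathbb E|P(Y)|^4\le c(\kappa,d)\,\big(\mathbb E|P(Y)|^2\big)^2. \tag{5}$$
By Minkowski's inequality, (5) also holds for vectors of forms.

**Proposition 8.** *If $(P_n)$ is a diffuse sequence of forms of degree at most $d$, then $(P_n\circ e)$ is representable.*

Intuitively, adding wide noise $G$ turns a positive function into a member of $\mathcal P_\alpha$. The noise leaves the top-degree part of $P$ intact, since $P(z+G)-P(z)$ has lower degree in $z$. The distortion can therefore be divided out by induction.

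*Proof.* We use induction on $d$, with $r$ fixed. For $d=0$, the forms are bounded constants and the claim is clear.

Let $d\ge1$ and fix $\alpha>0$. The sequence $P_n(Z)$ is tight because its second moments are bounded. We omit the index $n$, and $\lesssim$ hides factors that depend only on $r,d,\alpha$.

*Step 1: Smoothing.* Let $G\in(\mathbb R^r)^k$ have independent logistic entries of scale $s\ge1$, independent of $X$, and put $Y=Z+G$. The log-density of an entry has first and second derivatives bounded by $1/s$. Hence we can fix $s=s(r,\alpha)$ so that the density of $e(x)+G$ at any point $y$ is $e^{a_y(x)}$ with $a_y$ being $\alpha$-flat.

For a positive function $u$ with $\mathbb Eu(Y)<\infty$, define
$$W(x)=\mathbb E\,u(e(x)+G)=\int u(y)e^{a_y(x)}\,dy .$$
For each $n$, the functions $a_y-a_y(0)$ are uniformly bounded and equicontinuous. In particular, $W$ is finite everywhere. Partition the values of $y$ into finitely many measurable sets on which these functions differ by at most $1/n$ in the supremum norm. Using one representative from each set gives $\tilde W\in\mathcal P_\alpha$ with $|\log W-\log\tilde W|\le1/n$.

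It suffices to find $u$ for which
$$D=\log W-P\circ e$$
is representable. Indeed, if $U,V\in\mathcal P_\alpha$ represent $D$, then $\tilde WV$ and $U$ belong to $\mathcal P_{2\alpha}$ and represent $P\circ e$. Since $\alpha$ is arbitrary, this proves the claim.

*Step 2: The choice of $u$.* Group the monomials by the last feature they involve:
$$P(y)=P(0)+\sum_i\langle y_i,B_i(y)\rangle .$$
Each $B_i$ is a vector of forms of degree at most $d-1$ in $y_1,\dots,y_{i-1}$. Comparing coefficients gives
$$\sum_i\|B_i\|^2\le\|P\|^2,\qquad\|B_i\|^2\le I_i(P),\qquad\sum_iI_j(B_i)\le I_j(P). \tag{6}$$

The $Y_i$ are independent, identically distributed and centred, and have an exponential moment. So there are $c,\beta>0$, depending only on $r$ and $s$, such that $\mathbb Ee^{2\langle b,Y_i\rangle}\le e^{2\beta|b|^2}$ whenever $|b|\le c$. Let $\tilde B_i=B_i\mathbf 1_{\{|B_i|\le c\}}$ and
$$u(y)=\exp\Big(P(0)+\sum_i\big(\langle y_i,\tilde B_i(y)\rangle-\beta|\tilde B_i(y)|^2\big)\Big).$$
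Integrating out $Y_k,\dots,Y_1$ in turn yields
$$\mathbb E\,u(Y)^2\le e^{2P(0)}. \tag{7}$$

The covariance of $Y_i$ is a fixed multiple of the identity. Thus (5) gives $\mathbb E|F(Y)|^4\lesssim\|F\|^4$ for every vector $F$ of forms of degree at most $d$. By (6),
$$\Pr\big(\max_i|B_i(Y)|>c\big)\lesssim\sum_i\|B_i\|^4\le\|P\|^2\max_iI_i(P)\to0 .$$
Put $T=\sum_i|B_i|^2$. With probability tending to one, we therefore have
$$\log u(Y)=P(Y)-\beta T(Y). \tag{8}$$
Both $P(Y)$ and $T(Y)$ have bounded absolute means, so $\log u(Y)$ is tight.

*Step 3: Sampling.* Fix $\epsilon>0$. Choose $\tau>0$ with $\Pr(u(Y)<\tau)\le\epsilon/4$ for all $n$. Markov's inequality shows that $W(X)\ge\tau/2$ with probability at least $1-\epsilon/2$.

Let $G^1,\dots,G^N$ be independent copies of $G$, and put $\hat W=\frac1N\sum_tu(Z+G^t)$. By (7), $\mathbb E(\hat W-W(X))^2\le e^{2P(0)}/N$. We can thus fix $N$, independently of $n$, so that $|\log\hat W-\log W(X)|\le\epsilon$ with probability at least $1-\epsilon$.

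Next, take independent standard Gaussian vectors $\xi^1,\dots,\xi^{N'}\in(\mathbb R^r)^k$ and define
$$\Delta^t(z)=P(z+G^t)-P(z),\qquad A^{t,t'}(z)=\sum_i\langle\xi_i^{t'},B_i(z+G^t)\rangle .$$
For fixed $G^t$ and $\xi^{t'}$, these are forms in $z$ of degree at most $d-1$.

Given $Z$ and $G^t$, the variables $A^{t,t'}(Z)$, $t'\le N'$, are independent centred Gaussians with variance $T(Z+G^t)$. This variance is tight. Their empirical second moment therefore approximates it in probability as $N'\to\infty$, uniformly in $n$. Combining this with (8), we can fix $N'$ so that, for all large $n$,
$$\bigg|D(X)-\log\frac1N\sum_t\exp\Big(\Delta^t(Z)-\frac\beta{N'}\sum_{t'}A^{t,t'}(Z)^2\Big)\bigg|\le2\epsilon \tag{9}$$
with probability at least $1-3\epsilon$ over $X$ and the samples.

*Step 4: The sampled forms are diffuse.* Let $F$ be one of the forms $\Delta^t$ or $A^{t,t'}$. We have $\mathbb E\|F\|^2=\mathbb EF(Z)^2\lesssim\|P\|^2$. We also claim that
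$$\mathbb E\,I_j(F)^2\le\mathbb E|\nabla_jF(Z)|^4\lesssim I_j(P)^2 .$$
The first inequality is Jensen's. For $F=\Delta^t$, the second follows by applying (5) to $\nabla_jP$ at $Y$ and at $Z$. For $F=A^{t,t'}$, integrating over $\xi^{t'}$ bounds the fourth moment by $3\,\mathbb E\big(\sum_i|\nabla_jB_i(Y)|^2\big)^2$, with Frobenius norms. Then (5) and (6) apply. Consequently,
$$\mathbb E\sum_jI_j(F)^2\lesssim\|P\|^2\max_jI_j(P)\to0 .$$

Consider three functions of the samples: $\sum_F\|F\|^2$, $\sum_F\sum_jI_j(F)^2$, and the probability over $X$ that (9) fails. By Markov's inequality, for each $n$ we can fix the samples so that all three are at most four times their expectations. The finitely many sequences $F$ are then diffuse, and (9) fails with probability at most $12\epsilon$ for large $n$.

By the induction hypothesis, each $F\circ e$ is representable. Item 2 of Proposition 7 shows that the logarithm in (9) is representable. Since $\epsilon$ was arbitrary, item 1 shows that $D$ is representable. ∎

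We can now show that the winner of a single selector carries enough information to recover the output of a robust model.

**Proposition 9.** *Let $K\subseteq\mathbb R^m$ be bounded. Let $f_n:[0,1]^{k_n}\to K$ have $\Lambda$-Lipschitz components, with $\max_i\operatorname{Inf}_i(f_n)\to0$. For every $\epsilon\in(0,1)$ and all large $n$, there are a selector and points $p_j\in K$ such that, with probability at least $1-\epsilon$, the margin at $X$ is at least $2$ and $|p_{j(X)}-f_n(X)|\le\epsilon$.*

*Proof.* Truncate the cosine expansion of a component of $f_n$ to $|q|^2\le d$. By (1), the squared $L^2$-error is at most $\Lambda^2/(\pi^2d)$, and the truncations are diffuse forms of degree at most $d$, with $r=d$. Propositions 8 and 7 show that every component is representable.

Take an $\epsilon/2$-net $z_1,\dots,z_N\in K$ of $K$. Choose $t$ with $Ne^{-t\epsilon/2}\le\epsilon/10$, and let $\alpha=\epsilon/20$. Each sequence $-t|f_n-z_g|$ is representable, say by $U'_g,V'_g\in\mathcal P_{\alpha/N}$. Clear denominators by setting
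$$U_g=U'_g\prod_{g'\ne g}V'_{g'}\in\mathcal P_\alpha .$$
The normalized weights $U_g$ differ from the normalized weights $e^{-t|f_n-z_g|}$ by $o(1)$ in probability. The latter give total mass at most $\epsilon/10$ to those $g$ with $|z_g-f_n|>\epsilon$.

Apply Proposition 4 with $e^{2\delta}=2$, and attach $z_g$ to the entries of group $g$. The probability of failure, over the selector and $X$, is at most $\epsilon/5+8\alpha+o(1)<\epsilon$. Some realization of the selector therefore has the required property. ∎

### 6.3 Faithful Approximation

**Theorem 1.** *For every $\Lambda,\epsilon>0$ and label set $L$, there is an $\eta>0$ such that the following holds for every $k$. Let $C$ be a $\Lambda$-robust classifier with $\max_i\operatorname{Inf}_i(C)\le\eta$. Let $l^*\in L$ and $\sigma\in\{-1,1\}^k$ be arbitrary. Then there is a binary mixture $C'$ such that:*

1. *$d(C,C')\le\epsilon$;*
2. *Gradient-scoring is globally strongly faithful to $C'$;*
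3. *$\Pr\big(\operatorname{sign}\nabla C'_{l^*}(X)=\sigma\big)\ge1-\epsilon$.*

*Proof.* If the statement fails, there is a sequence of counterexamples whose maximal influences tend to $0$. Fix a small $\delta>0$, and apply Proposition 9, with accuracy $\delta$, to a late member $C$ of the sequence. We obtain a selector, probability vectors $p_j$, and a set $E$ of measure at least $1-\delta$ on which the margin is at least $2$ and $\|p_{j(x)}-C(x)\|_1\le|L|\delta$. At an additional error of $\delta$, we may assume that all $p_{jl}$ are positive.

Put $\kappa_i=e^{\sigma_i\delta/k}$. With $w_j$ as in (2), define
$$w_j^*(x)=e^{Rc_j}\prod_i\big(e^{R\theta_{ji}}+\kappa_ie^{Rx_i}\big),$$
$$Q_{l^*}=\sum_jp_{jl^*}w_j^*,\qquad Q_l=\sum_jp_{jl}w_j\quad(l\ne l^*).$$
These are binary sums. The resulting mixture $C'$ satisfies item 2 by Proposition 2.

We now let $R\to\infty$ with everything else fixed. The following estimates are uniform in $x\in E$. Let $j=j(x)$. Because the margin is at least $2$, the terms with index other than $j$ have relative size $O(e^{-2R})$ in each $Q_l$. Every term has logarithmic partial derivatives in $[0,R]$, so these relative errors have derivatives $O(Re^{-2R})$. Furthermore,
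$$\frac{w_j^*(x)}{w_j(x)}=\prod_i\Big(1+(\kappa_i-1)\,\phi\big(R(x_i-\theta_{ji})\big)\Big)\in[e^{-\delta},e^{\delta}].$$
Hence $\|C'(x)-p_j\|_1\le e^{2\delta}-1+o(1)$ on $E$. The complement of $E$ contributes at most $2\delta$ to $d(C,C')$. Item 1 follows if $\delta$ is small in terms of $\epsilon$ and $|L|$.

Finally, put $z_i=R(x_i-\theta_{ji})$. Then
$$\partial_i\log\frac{C'_{l^*}}{1-C'_{l^*}}=\frac{(\kappa_i-1)R\,\phi'(z_i)}{1+(\kappa_i-1)\phi(z_i)}+O(Re^{-2R}).$$
Since $|z_i|\le R$, we have $\phi'(z_i)\ge e^{-R}/4$. For large $R$, the first term dominates for every $i$, and its sign is $\sigma_i$. So item 3 holds as well, contradicting the choice of $C$. ∎

The same conclusions hold for any input distribution with density at most $M$, by applying the theorem with $\epsilon/M$.

**Example 2.** Let $C_1(x)=\phi\big(-k^{-1/2}\sum_i(x_i-\frac12)\big)$ be the probability that an application is accepted. Every feature is harmful. For large $k$, Theorem 1 gives a classifier within distance $0.01$ of $C$ for which 99% of applicants receive positive scores for *all* features.

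These explanations are true: raising any one feature by any amount raises the applicant's probability. Every globally strongly faithful attribution method must report the same signs. However, the gains are tiny, and they are outweighed by losses on lines through the remaining inputs. Qualitative faithfulness cannot detect this imbalance.

## 7 Classifiers with Influential Features

### 7.1 Single Features Are the Only Obstruction

We measure how far one feature is from being globally explainable as follows.

**Definition 6 (Violation).** The *violation* of feature $i$ is
$$v_i(C)=\sum_{l\in L}\mathbb E\Big[\inf_g\int_0^1|C_l(X_{-i},t)-g(t)|\,dt\Big],$$
where $g$ ranges over the non-decreasing and the non-increasing functions.

Each line is repaired separately in this definition, so the repairs need not agree where lines cross. The next theorem says that they can always be reconciled, even if $\sum_iv_i(C)$ is very large.

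**Theorem 2.** *Every line-monotonic classifier $C'$ satisfies $d(C,C')\ge\max_iv_i(C)$. Conversely, for every $\Lambda,\epsilon>0$ and label set $L$, there is a $\delta>0$ such that the following holds for every $k$. If $C$ is $\Lambda$-robust and $\max_iv_i(C)\le\delta$, then $d(C,C')\le\epsilon$ for some line-monotonic classifier $C'$.*

*Proof.* The first claim follows by taking the restrictions of $C'$ as the functions $g$.

For the second, consider $\Lambda$-robust classifiers $C^n$ with $\max_iv_i(C^n)\to0$, and fix $\epsilon\in(0,1)$. It suffices to find line-monotonic classifiers within distance $8\epsilon+o(1)$ along a subsequence. We may assume $k_n\to\infty$ by adding ignored features. These can be removed from an approximation by fixing them at a value for which the error is at most its average.

*Separating the features.* Order the features by decreasing influence. By (1), the influences have a bounded sum. Pass to a subsequence on which $\operatorname{Inf}_i(C^n)\to\iota_i$ for every $i$, and choose $m$ with $\sum_{i>m}\iota_i<\epsilon^2/|L|$. If $m_n<k_n$ tends to infinity slowly enough, then for large $n$,
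$$\sum_{m<i\le m_n}\operatorname{Inf}_i(C^n)\le\frac{\epsilon^2}{|L|},\qquad\text{while}\quad\max_{i>m_n}\operatorname{Inf}_i(C^n)\to0 .$$
Write $x=(z,w,y)$ for the features with $i\le m$, $m<i\le m_n$ and $i>m_n$. Let $A^n_y(z)=\mathbb E_wC^n(z,w,y)$. By (1) and Cauchy–Schwarz,
$$\mathbb E\,\|C^n(z,w,y)-A_y^n(z)\|_1\le\epsilon. \tag{10}$$

*The influential features.* Let $\mathcal K$ be the set of $\Lambda$-robust classifiers on $[0,1]^m$, and let $\mathcal M$ be its subset of line-monotonic ones. By Arzelà–Ascoli, $\mathcal K$ is compact in the supremum norm. The function $v=\sum_{i\le m}v_i$ is continuous on $\mathcal K$. It vanishes exactly on $\mathcal M$, because a continuous function that is monotonic on almost every line is monotonic on every line.

We have $\mathbb E_{w,y}\,v(C^n(\cdot,w,y))=\sum_{i\le m}v_i(C^n)\to0$. Compactness therefore gives $\mathbb E_{w,y}\,d(C^n(\cdot,w,y),\mathcal M)\to0$. Together with (10), this yields
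$$\mathbb E_y\,d(A_y^n,\mathcal M)\le\epsilon+o(1). \tag{11}$$

*The remaining features.* By (1), there are a finite vector $\Phi(A)$ of cosine coefficients and an $\epsilon'\in(0,\epsilon]$ such that $|\Phi(A)-\Phi(A')|\le\epsilon'$ implies $d(A,A')\le\epsilon$ for all $A,A'\in\mathcal K$. The maps $y\mapsto\Phi(A^n_y)$ have $\Lambda$-Lipschitz components and take values in the bounded set $\Phi(\mathcal K)$. Their influences are at most the corresponding influences of $C^n$.

Proposition 9 thus provides a selector on the features $y$ and classifiers $A_j\in\mathcal K$ with
$$\mathbb E_y\,d(A_y^n,A_{j(y)})\le\epsilon+2\epsilon'\le3\epsilon. \tag{12}$$
Let $A'_j$ be a member of $\mathcal M$ nearest to $A_j$, and define
$$C'(z,w,y)=A'_{j(y)}(z).$$
This classifier is monotonic on the lines of $z$ and ignores $w$. On a line of $y$, it changes its value at most once by Proposition 3. So it is line-monotonic.

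By (11) and (12), $\mathbb E_y\,d(A_{j(y)},A'_{j(y)})\le4\epsilon+o(1)$. Adding (10) and (12) gives $d(C^n,C')\le8\epsilon+o(1)$. ∎

The approximation in Theorem 2 may be discontinuous. It is explained by the scores $C'_l(x_{-i},1)-C'_l(x_{-i},0)$. A positive score guarantees that increasing the feature never lowers the output, a negative score that it never raises it, and a zero score that the feature has no effect on that line.

**Example 3.** Robustness cannot be dropped from either theorem. Replace $\cos(2\pi x_i)$ by $\cos(2\pi Nx_i)$ in Example 1. The influences remain $O(1/k)$, and the violations are $O(k^{-1/2})$.

For fixed $k$, the line-monotonic functions with values in $[0,1]$ form a totally bounded subset of $L^2$. Indeed, each is within $k/M$ in $L^1$ of its cell averages on a grid of mesh $1/M$. As $N\to\infty$, our classifier converges weakly to its mean, while its standard deviation stays $\tau_k$. Its $L^2$-distance from the line-monotonic functions therefore tends to $\tau_k$.

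### 7.2 Summary

The structural condition behind global qualitative faithfulness is monotonicity on each line (Proposition 1). For robust classifiers, the distance from this condition is small exactly when the largest single-feature violation is small, uniformly in $k$ (Theorem 2). If no feature is influential, the approximation can be made analytic and strongly faithful, and its explanation can be chosen almost freely (Theorem 1).

## 8 Conclusions

With one feature, global qualitative faithfulness forces monotonicity. With many features of small influence, it places almost no restriction on the predictions of a robust classifier. This cuts both ways. A designer can offer explanations whose signs are correct for every single-feature change at little cost in accuracy. An auditor, however, cannot infer the overall direction of a feature's effect from the signs that most users receive, even when they are provably globally faithful. The magnitudes of the effects have to be examined too.

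Several questions remain open. Theorems 1 and 2 are existence results without useful rates, and a binary mixture may have exponentially many parameters. Proposition 5 gives models of linear size in the additive case, and it would be valuable to know when else this is possible. We also do not know whether the approximation in Theorem 2 can always be made differentiable, or how far the two theorems extend to strongly dependent features.

## References

[1] N. Potyka, X. Yin and F. Toni. Towards a theory of faithfulness: Faithful explanations of differentiable classifiers over continuous data. arXiv preprint, 2022.

[2] J. Sill. Monotonic networks. *NIPS*, 1997.

[3] R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: A dynamical approach. *FOCS*, 2024. arXiv:2404.17882.

[4] B. Bilodeau, N. Jaques, P. W. Koh and B. Kim. Impossibility theorems for feature attribution. *PNAS* 121, 2024. arXiv:2212.11870.

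[5] R. Bhattacharjee and U. von Luxburg. Auditing local explanations is hard. *NeurIPS*, 2024. arXiv:2407.13281.

[6] J. Heo, S. Joo and T. Moon. Fooling neural network interpretations via adversarial model manipulation. *NeurIPS*, 2019.

[7] C. Anders, P. Pasliev, A.-K. Dombrowski, K.-R. Müller and P. Kessel. Fairwashing explanations with off-manifold detergent. *ICML*, 2020.

[8] D. Slack, S. Hilgard, E. Jia, S. Singh and H. Lakkaraju. Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. *AIES*, 2020.

[9] V. M. H. Coupé and L. C. van der Gaag. Properties of sensitivity analysis of Bayesian belief networks. *Annals of Mathematics and Artificial Intelligence* 36, 2002.

[10] G. C. Calafiore, S. Gaubert and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. *IEEE Transactions on Neural Networks and Learning Systems* 31, 2020.

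[11] J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15, 1977.

[12] J. Pickands. Multivariate extreme value distributions. *Bulletin of the International Statistical Institute* 49, 1981.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[14] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171, 2010.

[15] A. Bogdanov and E. Viola. Pseudorandom bits for polynomials. *SIAM Journal on Computing* 39, 2010.

[16] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.
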